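# Which search directions should a gradient flow combine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curvilinear search that combines a few directions must fix their span before the step length is known. We determine what fraction of the optimal trust-region decrease of a quadratic model such a span can guarantee for all radii at once. For any finite set of shifted Newton directions, with the gradient as a limiting case, we give an exact worst-case criterion in terms of bounds on the spectrum: each direction contributes an elliptic integral, and the contributions add. Indefinite models are covered if a leftmost eigenvector is included.

For positive definite Hessians with condition number at most $\kappa$, the worst-case fraction for the plane of the gradient and the Newton direction is asymptotic to $(256/\kappa)^{1/3}$. For the best $k$ directions it lies between $C/(1+C)$ and $C$, where $C=256^{1/3}(16\kappa)^{-1/(3k)}$. The lower bound uses shifts that depend only on the spectral bounds and on $k$. The upper bound applies to every subspace of dimension $k$, however it is computed. In this positive definite case, the gradient-flow curve of Moguerza and Prieto attains these fractions up to a factor $0.839$.

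**Key words.** search directions – gradient flows – trust regions – rational Krylov subspaces – elliptic functions

## 1. Introduction

We wish to measure what is lost when the step of an optimization algorithm is confined to the span of a few directions. Consider the model

$$q(p)=g^Tp+\tfrac12p^THp,\qquad g\ne0,\quad H=H^T. \tag{1}$$

Moguerza and Prieto [9], building on Behrman [4], combine the gradient, a modified Newton direction and a direction of negative curvature by following the steepest descent curve of $q$ on their span $S$. If $B$ is an orthonormal basis for $S$, $\tilde H=B^THB$ and $\tilde g=B^Tg$, this curve is

$$\gamma_S(t)=B\tilde H^{-1}\big(\exp(-t\tilde H)-I\big)\tilde g. \tag{2}$$

A backtracking search then selects a point on it. They note that the construction accepts other directions, and leave their choice for further research.

For a known step length one direction would be enough, namely the solution of the trust-region problem. In (2) the length is selected afterwards, so the same subspace must serve for all lengths. We therefore define, for the Euclidean norm,

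$$D_S(r)=\max\{-q(p):p\in S,\ \|p\|\le r\},\qquad \phi(S)=\inf_{r>0}\frac{D_S(r)}{D(r)}, \tag{3}$$

where $D=D_{\mathbb R^n}$. Our question is how large a value of $\phi$ can be guaranteed with $k$ directions, and which directions achieve it.

Theorem 1 characterizes exactly the worst-case value of $\phi$ for any set of directions $(H+\sigma I)^{-1}g$. Theorem 2 treats positive definite Hessians with spectrum in a given interval $[a,b]$, where $\kappa=b/a$. It shows that the best guarantee lies between $C/(1+C)$ and $C$, with $C$ as follows.

| Prescribed among the $k$ directions | $C$ |
|---|---|
| none | $(16\cdot256^{k-1}/\kappa)^{1/(3k)}$ |
| Newton direction | $(4\cdot256^{k-1}/\kappa)^{1/(3k-1)}$ |
| gradient | $(4\cdot256^{k-1}/\kappa)^{1/(3k-2)}$ |
| both ($k\ge2$) | $(256^{k-1}/\kappa)^{1/(3k-3)}$ |

For fixed $k$ and $\kappa\to\infty$ these bounds agree in both the exponent and the constant. Measured by the exponent, the Newton direction is worth two thirds of a well chosen direction, and the gradient one third.

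Byrd, Schnabel and Shultz [5] found experimentally that minimization over two directions usually gives nearly the optimal decrease. It is also known that it guarantees no fixed fraction, see [5, 13]. Carmon and Duchi [6] give error bounds, tight up to constants, for polynomial Krylov subspaces. Al Daas and Gould [2] show that the trust-region solutions for different radii lie close to a subspace of low dimension, and exploit this through extended Krylov spaces. Shifts based on Zolotarev's problem are used for rational Krylov approximation in [7]. Wei, Zhu and Xia [12] compare gradient iterates with the best point at the same distance, without restricting the directions. We know of no earlier exact criterion for (3), nor of matching bounds for it over all subspaces of a given dimension.

Our use of elliptic functions follows the method of Zolotarev and Akhiezer [1]. The passage from an equioscillating function to a worst-case gradient is the one used by Greenbaum [8] for conjugate gradients.

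Section 2 replaces (3) by a comparison of two penalized problems, which is solved in Section 3. Section 4 identifies the best directions. Section 5 returns to the curve (2) and to negative curvature.

## 2. The decrease available on a subspace

For $H+\lambda I$ positive definite, let

$$M_S(\lambda)=\max_{p\in S}\{2g^Tp-p^T(H+\lambda I)p\}=\tilde g^T(\tilde H+\lambda I)^{-1}\tilde g,$$

and write $M=M_{\mathbb R^n}$. Let $\bar\lambda=\max(0,-\lambda_{\min}(H))$.

**Lemma 1.** *Let $0<c\le1$. If $\bar\lambda>0$, assume that $S$ contains a leftmost eigenvector of $H$. Then $\phi(S)\ge c$ if and only if*

$$M_S(\lambda)\ge c\,M(\lambda/c)\qquad\text{for all }\lambda>\bar\lambda. \tag{4}$$

*Proof.* The definitions give $M_S(\lambda)=\sup_r\,(2D_S(r)-\lambda r^2)$ for $\lambda>\bar\lambda$. Hence $D_S\ge cD$ implies (4).

Conversely, the assumption on $S$ gives $\bar\lambda=\max(0,-\lambda_{\min}(\tilde H))$. The optimality conditions for the trust-region problem [10] then yield

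$$2D_S(r)=\inf_{\lambda>\bar\lambda}\big(M_S(\lambda)+\lambda r^2\big).$$

Under (4), each term in this infimum is at least $c\big(M(\lambda/c)+(\lambda/c)r^2\big)\ge2cD(r)$. □

The factor $c$ appears twice in (4), once in the value and once in the multiplier. We must therefore compare $M_S$ and $M$ at two different points.

## 3. An addition law for search directions

Fix $a<b$ and distinct shifts $\sigma_1,\dots,\sigma_k\in(-a,\infty]$. For $H$ with spectrum in $[a,b]$, let $S_\sigma$ be the span of the directions $(H+\sigma_jI)^{-1}g$, where the shift $\infty$ stands for $g$. Then $S_\sigma=\{\psi(H)g:\psi\in V\}$, with

$$V=\{P/Q:\deg P\le k-1\},\qquad Q(x)=\prod_{\sigma_j<\infty}(x+\sigma_j).$$

Define the increasing function $s(\sigma)=(a+\sigma)/(b+\sigma)$, with $s(\infty)=1$, and let $s_j=s(\sigma_j)$. For $-a<\lambda<\mu<\infty$, set

$$\ell=s(\lambda),\quad m=s(\mu),\quad h=\sqrt{\ell/m},\quad \eta=\frac{b+\lambda}{b+\mu},\quad \theta_j=\min\Big\{1,\sqrt{s_j/\ell},\sqrt{m/s_j}\Big\}, \tag{5}$$

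$$F(\theta)=\int_0^\theta\frac{dy}{\sqrt{(1-y^2)(1-h^2y^2)}},\qquad K=F(1),\qquad w=2\sum_{j=1}^kF(\theta_j).$$

The Jacobi function $\operatorname{sn}$ of modulus $h$ is the inverse of $F$ on $[0,K]$.

### 3.1. Comparing two multipliers

**Lemma 2.** *Assume $w<K$, and let*

$$W(x)=1-\frac{\operatorname{sn}^2w}{\eta}\,\frac{x+\lambda}{x+\mu}.$$

*There is a real rational function $R$ with the following properties.*

(i) *Its poles on the Riemann sphere are simple and lie among the points $-\sigma_j$, and $R(-\lambda)=1$.*

(ii) *$R^2\le W$ on $[a,b]$.*

(iii) *There are points $x_0<\dots<x_k$ in $[a,b]$ at which $R^2=W>0$ and $R$ alternates in sign.*

*Proof.* Since $w<K$, each $u_j=F(\theta_j)$ lies in $(0,K/2)$, and no shift lies in $[\lambda,\mu]$. Let $K'$ be the complementary complete integral, and consider elliptic functions with period lattice $\Lambda=2K\mathbb Z+2iK'\mathbb Z$. We use two standard facts [1]. Every even elliptic function is a rational function of $\operatorname{sn}^2$. Also, equally many zeros and poles whose sums agree modulo $\Lambda$ determine an elliptic function, unique up to a constant factor.

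Define $x=x(u)$ by

$$\operatorname{sn}^2u=\frac{a-x}{\ell\,(b-x)}.$$

As $u$ moves along the imaginary axis from $0$ to $iK'$, $x$ increases from $a$ to $b$. We have $x(K)=-\lambda$ and $x(K+iK')=-\mu$. Let $e_j=u_j$ if $\sigma_j<\lambda$, and $e_j=u_j+iK'$ if $\sigma_j>\mu$. From $\operatorname{sn}(u+iK')=1/(h\operatorname{sn}u)$ we obtain $x(e_j)=-\sigma_j$ in both cases. Moreover,

$$h^2\operatorname{sn}^2(u+K)=\frac{x+\lambda}{\eta\,(x+\mu)},$$

because both sides are Möbius functions of $x$ that agree at $-\lambda$, $-\mu$ and $b$. Thus

$$W(x(u))=1-h^2\operatorname{sn}^2w\,\operatorname{sn}^2(u+K).$$

This function has a double pole at $K+iK'$ and simple zeros at $\pm e_0$, where $e_0=K+iK'+w$.

Let $\Phi$ be the elliptic function with

$$\text{zeros } e_0,-e_1,\dots,-e_k,\qquad\text{poles } K+iK',e_1,\dots,e_k,\qquad \Phi(K)=1.$$

It exists because $w-2\sum_{j\ge1}e_j\in\Lambda$. Modulo $2K$, the zeros have real parts in $(K,2K)$ and the poles have real parts in $(0,K]$, so nothing cancels. Both sets are invariant under conjugation modulo $\Lambda$, and hence $\Phi(\bar u)=\overline{\Phi(u)}$. Comparing zeros, poles and the value at $K$ gives

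$$\Phi(u)\Phi(-u)=W(x(u)).$$

Define $R$ by $R(x(u))=\tfrac12(\Phi(u)+\Phi(-u))$. The simple pole at the half-period $K+iK'$ disappears from this even function. The remaining poles are simple and lie at $\pm e_j$, $j\ge1$, and $R(-\lambda)=\Phi(K)=1$. This proves (i). On the imaginary axis $R=\operatorname{Re}\Phi$ and $W=|\Phi|^2>0$, which proves (ii).

For (iii), let $N$ be the winding number of $\Phi$ along one period of the imaginary axis. Integrate $u\,\Phi'/(2\pi i\,\Phi)$ around a period rectangle with vertical sides $\operatorname{Re}u=0$ and $\operatorname{Re}u=2K$. Taking real parts in the residue theorem,

$$2KN=\Big(K+w+\sum_j(2K-u_j)\Big)-\Big(K+\sum_ju_j\Big)=2kK.$$

So $N=k$. By conjugate symmetry, the argument of $\Phi$ increases by $k\pi$ between $0$ and $iK'$. As $\Phi(0)$ is real, this segment contains $k+1$ successive points at which $\Phi$ is real with alternating signs. □

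**Lemma 3.** *For every $g\neq0$ and every $H$ with spectrum in $[a,b]$,*

$$\eta\,M_{S_\sigma}(\lambda)\ \ge\ \operatorname{sn}^2\big(\min(w,K)\big)\,M(\mu). \tag{6}$$

*If $w<K$, equality holds for a model in $k+1$ variables.*

*Proof.* Write $S=S_\sigma$ and suppose first that $w<K$. By (i), $\psi=(1-R)/(x+\lambda)$ belongs to $V$. By (ii), on $[a,b]$,

$$2\psi-(x+\lambda)\psi^2=\frac{1-R^2}{x+\lambda}\ \ge\ \frac{\operatorname{sn}^2w}{\eta\,(x+\mu)}. \tag{7}$$

Taking $p=\psi(H)g$ in the definition of $M_S$ gives (6).

For equality, take $H=\operatorname{diag}(x_0,\dots,x_k)$ and $g_i=\sqrt{\nu_i}$, where

$$\nu_i=\frac{Q(x_i)}{\big|R(x_i)\prod_{j\ne i}(x_i-x_j)\big|}. \tag{8}$$

The signs of $R(x_i)$ alternate, and a divided difference of order $k$ annihilates polynomials of degree less than $k$. Hence $\sum_i\nu_iR(x_i)\chi(x_i)=0$ for all $\chi\in V$. The residual $g-(H+\lambda I)p=R(H)g$ is therefore orthogonal to $S$, and $p$ attains $M_S(\lambda)$. By (iii), (7) is an equality at every $x_i$.

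Now let $w\ge K$. Both $(b+\lambda)M_S(\lambda)$ and $(b+\lambda)M(\lambda)$ are nonincreasing in $\lambda$, since the eigenvalues of $\tilde H$ and $H$ lie in $[a,b]$. If a shift $\sigma_j$ lies in $[\lambda,\mu]$, this and $M_S(\sigma_j)=M(\sigma_j)$ give (6).

Otherwise, replace $\lambda$ by $\lambda'\in[\lambda,\mu)$. As $\lambda'\uparrow\mu$, $K$ tends to infinity and $w$ stays bounded. There is thus a last point $\lambda''$ at which $w=K$. Apply the first case at $\lambda'>\lambda''$ and let $\lambda'\downarrow\lambda''$. We obtain

$$(b+\lambda)M_S(\lambda)\ge(b+\lambda'')M_S(\lambda'')\ge(b+\mu)M(\mu).\qquad\square$$

### 3.2. The exact criterion

Call a model, in any number of variables, *admissible* if the spectrum of $H$ lies in $[a,b]$ and, when $a<0$, $a$ is an eigenvalue. If $a\ge0$ we take $S=S_\sigma$. If $a<0$ we add to $S_\sigma$ an arbitrary eigenvector $v$ for the eigenvalue $a$.

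**Theorem 1.** *Let $0<c<1$. The inequality $\phi(S)\ge c$ holds for all admissible models if and only if*

$$2\sum_{j=1}^kF(\theta_j)\ \ge\ F\big(\sqrt{c\eta}\big) \tag{9}$$

*for every $\lambda>\max(0,-a)$, where the quantities in (5) are evaluated at $\mu=\lambda/c$.*

*Proof.* If (9) holds, Lemma 3 gives $M_S(\lambda)\ge M_{S_\sigma}(\lambda)\ge cM(\lambda/c)$, and Lemma 1 applies.

If (9) fails at some $\lambda$, then $w<K$ and $\operatorname{sn}^2w<c\eta$. The extremal model of Lemma 3 then violates (4). When $a<0$, append to that model a variable with eigenvalue $a$ and zero gradient component, and let $v$ be its coordinate vector. This changes neither $M_S(\lambda)$ nor $M(\mu)$. □

As a check, take the gradient alone, with $a>0$, and let $\lambda\to0$. Then $F$ becomes $\operatorname{artanh}$ and (9) reduces to Kantorovich's bound $c\le4ab/(a+b)^2$.

## 4. The best choice of directions

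In this section $0<a<b$ and $\kappa=b/a$, except that Lemma 4 holds for any $a<b$.

### 4.1. Placing the shifts

**Lemma 4.** *Let $C>0$, $c=C/(1+C)$ and $\mu=\lambda/c$. Each of the following conditions implies (9) at $\lambda$:*

(i) *$\theta_j=1$ for some $j$;*

(ii) *$4\big(\sum_j\theta_j\big)^2\ge C\eta$;*

(iii) *$a+\lambda\le C(a+\mu)$, and two shifts satisfy $s_i<\ell<m<s_j$ and $s_i/s_j\ge C^3/256$.*

*Proof.* Case (i) is immediate. For (ii), note that $\theta\le F(\theta)\le\theta/\sqrt{1-\theta^2}$, so that $F(\sqrt{c\eta})^2\le c\eta/(1-c)=C\eta$. In case (iii), $m/\ell=\eta(a+\mu)/(a+\lambda)\ge\eta/C$. Hence

$$4(\theta_i+\theta_j)^2\ge16\,\theta_i\theta_j=16\sqrt{\frac{s_i}{s_j}\,\frac m\ell}\ \ge\ C\sqrt\eta\ \ge\ C\eta,$$

and (ii) holds. □

We allow the Newton direction, the gradient, or both to be prescribed. Let $k\ge1$, with $k\ge2$ if both are prescribed. Define $C>0$ as the unique solution of

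$$\kappa=\alpha\beta\,\tau^{k-1},\qquad \tau=256/C^3. \tag{10}$$

Here $\alpha=1$ if the Newton direction is prescribed and $\alpha=4/C$ otherwise, while $\beta=1$ if the gradient is prescribed and $\beta=4/C^2$ otherwise. These are the values of $C$ listed in Section 1. We have $\tau>1$, as otherwise $C>6$ and (10) would give $\kappa\le1$.

Let $s_j$ be the point of $[1/\kappa,1]$ nearest to $\alpha\tau^{j-1}/\kappa$, and define

$$\sigma_j=\frac{bs_j-a}{1-s_j}\in[0,\infty],\qquad j=1,\dots,k, \tag{11}$$

discarding repetitions. Since $\alpha\tau^{k-1}/\kappa=1/\beta$, these shifts include $0$ and $\infty$ whenever the corresponding directions are prescribed.

**Lemma 5.** *The shifts (11) give $\phi(S_\sigma)\ge C/(1+C)$ for all admissible models.*

*Proof.* We verify (9) for $c=C/(1+C)$ and each $\lambda>0$. Note that $1/\kappa<\ell<m<1$. By Lemma 4(i), we may assume that no $s_j$ lies in $[\ell,m]$.

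Suppose that $\kappa\ell\le4/C$. If the Newton direction is prescribed, $\theta_1^2=1/(\kappa\ell)\ge C/4$. If it is not, $s_1=\min(1,4/(C\kappa))\ge\ell$, so $s_1>m$ and $\theta_1^2=m/s_1\ge C/4$. In both cases Lemma 4(ii) applies.

Suppose now that $\kappa\ell>4/C$, so that $s_1<\ell$. We claim that

$$a+\lambda\le C(a+\mu). \tag{12}$$

This is clear if $C\ge1$. If $C<1$, then $1+\lambda/a\ge\kappa\ell>4/C$ implies $a<C\lambda$, and so $a+\lambda<(1+C)\lambda=C\mu$.

If $[\ell,m]$ lies between two consecutive values $s_j$, their ratio is at most $\tau$ and Lemma 4(iii) applies. Otherwise $s_k<\ell$. In that case the gradient is not prescribed and $s_k\ge C^2/4$. From (12), $\ell\eta=(a+\lambda)/(b+\mu)\le C$. Hence $4\theta_k^2=4s_k/\ell\ge C\eta$, and Lemma 4(ii) applies again. □

### 4.2. A bound for arbitrary subspaces

Consider $H=\operatorname{diag}(x_0,\dots,x_k)$ and $g_i=\sqrt{\nu_i}>0$. Any subspace of dimension at most $k$ lies in a hyperplane, and enlarging a subspace cannot decrease $\phi$. It is therefore enough to study hyperplanes.

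Write the normal to the hyperplane $S$ as $(g_i\zeta_i)_i$, scaled so that $\max_i|\zeta_i|=1$. With $\pi_i=\nu_i/(x_i+\lambda)$, maximization under one linear constraint gives

$$M(\lambda)=\sum_i\pi_i,\qquad M_S(\lambda)=\sum_i\pi_i-\frac{\big(\sum_i\pi_i\zeta_i\big)^2}{\sum_i\pi_i\zeta_i^2}. \tag{13}$$

Let $|\zeta_j|=1$ and $\pi'=\sum_{i\ne j}\pi_i$. If $\pi'\le\pi_j$, the last fraction is at least $(\pi_j-\pi')^2/(\pi_j+\pi')$, and so

$$M_S(\lambda)\le\frac{4\pi_j\pi'}{\pi_j+\pi'}. \tag{14}$$

The right-hand side increases with both $\pi_j$ and $\pi'$.

**Theorem 2.** *Let $0<a<b$, and let $C$ be given by (10).*

(a) *There are at most $k$ shifted Newton directions, including the prescribed ones, whose span satisfies $\phi\ge C/(1+C)$ for every model with spectrum in $[a,b]$. The shifts do not depend on the model.*

(b) *There is a model in $k+1$ variables, with spectrum in $[a,b]$, for which every subspace of dimension at most $k$ containing the prescribed directions satisfies $\phi\le C$.*

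*Proof.* Part (a) is Lemma 5. For (b) we may assume $C<1$. Starting from $\nu_0=1$ and $z_k=1$, define for $0<j<k$

$$\nu_j=\frac{16-C^2}{C^2}\sum_{i<j}\nu_i,\qquad z_j=\frac{16-C}{C}\sum_{i>j}z_i,$$

and complete the two sequences by

$$\nu_k=\beta\sum_{i<k}\nu_i=\beta\,(16/C^2)^{k-1},\qquad z_0=\alpha\sum_{i>0}z_i=\alpha\,(16/C)^{k-1}.$$

Let $x_j=\nu_j/z_j$. The $\nu_j$ are nondecreasing and the $z_j$ are nonincreasing, so the $x_j$ are nondecreasing. Also $x_k/x_0=\nu_kz_0=\kappa$ by (10). Multiplying $H$ by a positive constant does not change $\phi$, so this model can be scaled to have spectrum in $[a,b]$.

Let $S$ be a hyperplane containing the prescribed directions. If the gradient is prescribed, then $\sum_i\nu_i\zeta_i=0$ and $\nu_k=\sum_{i<k}\nu_i$. Thus $|\zeta_k|=1$ forces $|\zeta_i|=1$ for all $i$. Likewise, if the Newton direction is prescribed, then $\sum_iz_i\zeta_i=0$, and $|\zeta_0|=1$ forces $|\zeta_i|=1$ for all $i$. We can therefore find an index $j$ with $|\zeta_j|=1$ in one of the following three cases. In each of them we show that (4) fails for $c=C$.

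*Case 1: $j=0$ and the Newton direction is not prescribed.* At $\lambda=0$ we have $\pi'=C\pi_0/4$. By (14), $M_S(0)<C\pi_0<CM(0)$. The strict inequality persists for small $\lambda>0$.

*Case 2: $j=k$ and the gradient is not prescribed.* As $\lambda\to\infty$, $\lambda\pi_k\to\nu_k$ and $\lambda\pi'\to C^2\nu_k/4$. By (14), $\lim\lambda M_S(\lambda)<C^2\nu_k$. On the other hand, $\lambda\,C\,M(\lambda/C)\to C^2\sum_i\nu_i$.

*Case 3: $0<j<k$.* Take $\lambda=Cx_j$. Then $\pi_j=z_j/(1+C)$, and

$$\pi'\le\frac1{Cx_j}\sum_{i<j}\nu_i+\sum_{i>j}z_i=\Big(\frac C{16-C^2}+\frac C{16-C}\Big)z_j\le\frac{2C}{16-C}\,z_j<\pi_j.$$

Using $\pi_j\le z_j$ in (14), together with $M(x_j)\ge z_j/2$, we obtain

$$M_S(\lambda)\le\frac{8C}{16+C}\,z_j<\frac C2\,z_j\le C\,M(\lambda/C).$$

By Lemma 1, $\phi(S)<C$ in all three cases. □

In particular, a fraction $c$ cannot be guaranteed with fewer than $\log(16\kappa)/\log(256/c^3)$ directions of any kind.

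### 4.3. Fractions close to one

When $k$ is large compared with $\log\kappa$, the quantity of interest is $1-\phi$. We recall Zolotarev's theorem for the intervals $[a,b]$ and $[-\infty,0]$, see [1, 3]. There are a number $Z_k\in(0,1)$ and a real rational function $\rho$ of degree $k$ with these properties:

- $\rho$ has $k$ simple poles $-\sigma_j\in(-\infty,0)$;
- $|\rho|\le Z_k$ on $[a,b]$, and $\rho$ takes the values $\pm Z_k$ alternately at points $x_0<\dots<x_k$ of this interval;
- $|\rho|\ge1$ on $[-\infty,0]$, and $\rho(-\lambda_i)=\pm1$ alternately for some $0=\lambda_0<\dots<\lambda_k=\infty$.

Moreover $Z_k\le4\exp(-\pi^2k/\log(16\kappa))$, see [3].

Part (a) of the next result is the usual application of these poles, as in [7]. Part (b) uses a sign count of the type familiar from the theory of $n$-widths [11].

**Theorem 3.** *Let $0<a<b$.*

(a) *Zolotarev's shifts give $1-\phi(S_\sigma)\le Z_k^2$ for every model with spectrum in $[a,b]$.*

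(b) *For one such model in $k+1$ variables, every subspace of dimension at most $k$ has $1-\phi\ge Z_k^2/2$.*

*Proof.* If $\lambda>0$ is not a shift, use $R=\rho/\rho(-\lambda)$ in the identity in (7). This gives $M_{S_\sigma}(\lambda)\ge(1-Z_k^2)M(\lambda)$, which also holds at the shifts. As $M$ is decreasing, Lemma 1 proves (a).

For (b), take the eigenvalues $x_i$ and the weights (8), with $\rho$ in place of $R$. Let $E_\lambda(\zeta)=\sum_i\pi_i\zeta_i/\sum_i\pi_i$, extended by continuity to $\lambda=\infty$, and let $\epsilon_i=\rho(x_i)/Z_k=\pm1$. If $\lambda$ is finite and not a shift, the function $(\rho(x)-\rho(-\lambda))/(x+\lambda)$ belongs to $V$. The orthogonality following (8) then gives

$$E_\lambda(\epsilon)=Z_k/\rho(-\lambda).$$

Hence $E_\lambda(\epsilon)$ alternates between $\pm Z_k$ at $\lambda_0,\dots,\lambda_k$.

Consider any hyperplane $S$, and choose the sign of its normal so that $\zeta_j=\epsilon_j$ for some $j$. Suppose that $|E_{\lambda_i}(\zeta)|<Z_k$ for all $i$. Then $\sum_{i\ne j}\nu_i(\epsilon_i-\zeta_i)/(x_i+\lambda)$ changes sign $k$ times on $(0,\infty)$. This is impossible, because its numerator has degree at most $k-1$.

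So $|E_{\lambda_i}(\zeta)|\ge Z_k$ for some $i$. By (13), $M_S/M\le1-Z_k^2$ at this point, in the limit if $\lambda_i=\infty$. If $\phi(S)\ge c>0$, then (4) gives $M_S(\lambda)\ge cM(\lambda/c)\ge c^2M(\lambda)$. Hence $c\le(1-Z_k^2)^{1/2}\le1-Z_k^2/2$. □

## 5. Consequences for the gradient-flow search

### 5.1. The curve

Let $H$ be positive definite. Denote by $G_S(r)$ the decrease in $q$ at the point where the curve (2) first has norm $r$, or at its limit if it never does.

We use the following result of Wei, Zhu and Xia [12, Theorem 1]. Apply gradient descent with a fixed step at most $1/L$ to a convex function with $L$-Lipschitz gradient. Then every iterate obtains at least $\rho_\star=0.8392\ldots$ times the largest decrease available at no greater distance from the starting point.

**Corollary 1.** *If $H$ is positive definite, then $\rho_\star D_S(r)\le G_S(r)\le D_S(r)$. In the setting of Theorem 2, the shifts (11) therefore give*

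$$G_{S_\sigma}(r)\ge\frac{\rho_\star C}{1+C}\,D(r)\qquad\text{for all }r>0,$$

*and no choice of $k$ directions that includes the prescribed ones guarantees a factor larger than $C$.*

*Proof.* Take $N$ gradient steps of size $t/N$ on the reduced model. The result is $B\tilde H^{-1}\big((I-t\tilde H/N)^N-I\big)\tilde g$, which tends to $\gamma_S(t)$ as $N\to\infty$. The cited result and the continuity of $D_S$ give $-q(\gamma_S(t))\ge\rho_\star D_S(\|\gamma_S(t)\|)$. If the curve never reaches norm $r$, its limit minimizes $q$ on $S$ and $G_S(r)=D_S(r)$. The upper bound follows from (3), and the remaining claims from Theorem 2. □

### 5.2. Negative curvature

We now consider an idealized form of the three directions in [9], with an exact eigenvector and a Hessian modified by a shift.

**Corollary 2.** *Consider the models with leftmost eigenvalue $-\omega<0$ and spectrum in $[-\omega,b]$. Let $S$ be spanned by $g$, $(H+2\omega I)^{-1}g$ and a leftmost eigenvector, and let $\kappa=(b+2\omega)/\omega$. As $\kappa\to\infty$, the infimum of $\phi(S)$ over these models is asymptotic to $C=(256/\kappa)^{1/3}$.*

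*Proof.* Here $a=-\omega$, $s_1=1/\kappa$ and $s_2=1$. Let $C\le1$ and $c=C/(1+C)\le1/2$. If $\omega<\lambda\le2\omega$, then $\mu>2\omega$ and $\theta_1=1$. If $\lambda>2\omega$, then $(\lambda-\omega)/(\mu-\omega)\le c\le C$ and Lemma 4(iii) applies. Theorem 1 gives $\phi(S)\ge C/(1+C)$.

For the reverse bound, fix $\varepsilon>0$ and take $c=(1+\varepsilon)C$ and $\lambda=\omega\sqrt{c\kappa}$. As $\kappa\to\infty$, we have $\lambda/\omega\to\infty$ and $\mu/b\to0$. Thus $\eta\to1$, and both $\theta_1$ and $\theta_2$ are asymptotic to $(c\kappa)^{-1/4}$. Since $F(\theta)\sim\theta$ as $\theta\to0$, uniformly in $h$, the ratio of the left side of (9) to its right side tends to $(1+\varepsilon)^{-3/4}<1$. So (9) fails for large $\kappa$. □

This corollary concerns minimization over $S$. Its lower bound does not extend to the curve (2), which never moves along an eigenvector orthogonal to $g$.

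### 5.3. Numerical values

Table 1 evaluates the bounds of Theorem 2, rounded outwards. A free direction may be chosen in any way.

**Table 1.** Best guaranteed percentage of the trust-region decrease

| Directions | $\kappa=10^6$ | $\kappa=10^{12}$ |
|---|---|---|
| gradient and Newton | 5.97–6.35 | 0.0634–0.0635 |
| gradient and one free | 15.1–17.9 | 0.562–0.566 |
| Newton and one free | 20.1–25.3 | 1.56–1.60 |
| two free | 28.5–40.0 | 3.84–4.00 |
| gradient, Newton and one free | 38.8–63.5 | 5.97–6.35 |

For the first row, the model constructed in Theorem 2(b) is, up to scaling,

$$H=\operatorname{diag}\Big(\frac C{16},\ \frac{16-C^2}{C(16-C)},\ \frac{16}{C^2}\Big),\qquad g=\big(C,\ \sqrt{16-C^2},\ 4\big)^T.$$

For the last row, (11) gives the additional direction $(H+\sqrt{ab}\,I)^{-1}g$. It costs one more linear solve, and it replaces $\kappa$ by $\sqrt\kappa$ in the guarantee.

## 6. Conclusions

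The worst-case value of a set of shifted Newton directions is governed exactly by the addition law (9). For positive definite models and a fixed number of directions, shifts in geometric progression in the variable $s$ are asymptotically optimal as $\kappa\to\infty$. This includes the leading constant, and it holds even against subspaces chosen with full knowledge of $g$ and $H$. The customary pair formed by the gradient and the Newton direction guarantees order $\kappa^{-1/3}$, while two well placed shifts guarantee order $\kappa^{-1/6}$.

These are worst-case statements about the model decrease in one iteration. They do not bound iteration counts, and they do not account for the projection onto the bounds used in [9]. For finite $\kappa$ we have bracketed the optimum over arbitrary subspaces, but we have not computed it exactly. For the curve (2), the leading constant is determined only up to the factor $\rho_\star$.
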